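# Cooperative Multiple Access Channels with Delayed CSI: A Stronger Converse for Separating Channels and New Capacity Results

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders send a common message over a state-dependent discrete memoryless multiple access channel. One of them also sends a private message, and both learn the states strictly causally. Zaidi and Shamai gave inner and outer bounds for this model and asked whether their outer bound is tight. We strengthen that bound for *separating* channels, in which distinct input pairs induce distinct state-averaged output laws. For these channels the new bound determines exactly which points of the cut-set boundary are achievable. In particular it gives the largest private rate at sum capacity, which each earlier bound can miss by an arbitrarily large factor. We also exhibit a channel on which an individual description of the state achieves rates outside the cooperative-compression inner bound. Next, we find the capacity region of a class of channels with a group symmetry, which strictly contains the class solved by Zaidi and Shamai. Finally, for every finite-alphabet channel, their outer bound becomes asymptotically tight when a growing stateless list link is placed in parallel.

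## I. Introduction

We consider a two-user multiple access channel (MAC) driven by an i.i.d. state. Both encoders know a common message, and Encoder 1 also has a private message. At time $i$ both have seen the states $S^{i-1}$. The receiver is not told the states.

Zaidi and Shamai [1] bounded the capacity region of this model. In their inner bound the encoders jointly describe past states to the receiver. Their outer bound has the same form, but lets the description depend on the input of Encoder 1. They proved that the cut-set region is achievable when the state is a function of the inputs and the output. They left open whether the outer bound is always tight, and suggested that a separate description by Encoder 1 gains little or nothing.

We prove the following results, all for finite alphabets.

1. For separating channels we add a constraint to the outer bound (Theorem 1). It shows that the outer bound of [1] is not tight. It also gives a single-letter test for the achievability of each point of the cut-set boundary (Theorem 2).
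2. On an explicit channel, Encoder 1 leaves the inner bound by sending its own description of the state (Proposition 2).
3. We extend the capacity theorem of [1] to a class with a group symmetry, where the description may be lossy (Theorem 3).
4. For an arbitrary channel in parallel with a stateless list link, we find the capacity region up to a gap that vanishes as the link grows (Theorem 4).

### A. Related Work

Lapidoth and Steinberg [2] showed that delayed states help on the MAC with independent messages, and that individual descriptions are useful there. See also Li, Simeone and Yener [3]. Capacity regions are known when Encoder 1 has noncausal states [4], when the encoders crib [5], and when the receiver must reconstruct the states [6]. We know of no improvement of the bounds of [1] for the present model.

The closest converses concern relay channels. Kim [7] solved a deterministic class at the cut-set bound. Aleksic, Razaghi and Yu [8] solved a modulo-sum class below it, and Theorem 3 uses their idea that a uniform input fixes the output entropy. El Gamal, Gohari and Nair [9] strengthened the cut-set bound by a term like the one in (1) below, and studied when the cut-set bound is met. In those models the source does not see the states. Here Encoder 1 may adapt to them, which is the main difficulty in Theorem 1.

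Our partitions are built from the common part of Gács and Körner [10]. The iteration in our converse is an entropy-increment argument of the kind used by Tao [11]. Example 2 and Theorem 4 let the channel compute a function of the inputs, as in Nazer and Gastpar [12].

### B. Outline and Notation

Section II gives the model and the known bounds. Section III states the results, and Section IV concludes. The longer proofs are in the Appendix.

Logarithms are binary, $h$ is the binary entropy function, and $[m]=\{1,\dots,m\}$. We write $X=(X_1,X_2)$.

## II. Problem Setup

All alphabets are finite. The states are i.i.d. with law $Q$, where $Q(s)>0$ for all $s$. The channel law is $W(y|x,s)$, and
$$\bar W(y|x)=\sum_sQ(s)W(y|x,s).$$

The messages $M_c,M_1$ are independent and uniform, with rates $R_c,R_1$. We put $M=(M_c,M_1)$. The input $X_{1,i}$ is a function of $(M,S^{i-1})$, and $X_{2,i}$ is a function of $(M_c,S^{i-1})$. The capacity region $\mathcal C$ is the closure of the set of rate pairs at which $M$ can be recovered from $Y^n$ with vanishing average error probability.

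The cut-set region $\mathcal R^{\rm cs}$ consists of the pairs with
$$R_1\le I(X_1;Y|X_2,S),\qquad R_c+R_1\le I(X;Y)$$
for some law $QP_XW$. The sum capacity is $C_\Sigma=\max I(X;Y)$ [1, Prop. 3]. We denote by $R_1^*$ the largest $R_1$ among the points of $\mathcal C$ with $R_c+R_1=C_\Sigma$.

For a law $QP_XP_{V|X,S}W$, define
$$I_1=I(X_1;Y|V,X_2)-I(X_1;S|V,X_2),\qquad I_\Sigma=I(X;Y)-I(V;S|X,Y).\tag{1}$$
Let $\mathcal R^{\rm out}$ be the set of pairs that satisfy, for some such law,
$$R_1\le I_1,\qquad R_c+R_1\le I_\Sigma,\qquad I_1\le I_\Sigma.\tag{2}$$
Let $\mathcal R^{\rm in}$ be defined in the same way with $P_{V|X_2,S}$ in place of $P_{V|X,S}$. The support lemma [13] bounds $|\mathcal V|$, so both sets are compact. We have
$$I_1\le I(X_1;Y|V,X_2,S)\le I(X_1;Y|X_2,S).\tag{3}$$
Together with Theorems 1 and 3 of [1], this gives
$$\mathcal R^{\rm in}\subseteq\mathcal C\subseteq\mathcal R^{\rm out}\subseteq\mathcal R^{\rm cs}.$$
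More precisely, a code satisfies (2), up to Fano terms, with $P_X$ equal to its time-averaged input law [1, App. A].

**Remark 1.** Theorem 1 of [1] has a second auxiliary variable $U$. It can be removed because $I(U;Y|V,X)\le I(U;S|V,X)$, and this yields $\mathcal R^{\rm out}$. Theorem 2 of [1] also drops the term $I(X_1;S|V,X_2)$. The two regions are stated there to be equal, but Example 1 shows that the second can be larger. We compare throughout with the smaller one.

## III. Strictly Causal States at Both Encoders

### A. Outer Bound on the Capacity Region

**Definition 1.** The channel is *separating* if the laws $\bar W(\cdot|x)$, $x\in\mathcal X_1\times\mathcal X_2$, are pairwise distinct.

Unless two input pairs have the same output law in every state, this holds for almost every $Q$.

**Definition 2.** For a partition $\pi$ of $\mathcal S$, let $\pi(s)$ be the cell containing $s$. We call $\pi$ *visible at $x$* if $W(y|x,s)W(y|x,s')>0$ implies $\pi(s)=\pi(s')$. Define
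$$\Phi(P_X)=\max I\big(X_1;Y\,\big|\,X_2,\Pi,\Pi(S)\big).\tag{4}$$
The maximum is over laws $QP_XP_{\Pi|X}W$ under which the random partition $\Pi$ is almost surely visible at $X$.

**Theorem 1.** *For every separating channel there is a constant $c$ with the following property. Each $(R_c,R_1)\in\mathcal C$ satisfies, for some law $QP_XP_{V|X,S}W$, both (2) and*
$$R_1\le\Phi(P_X)+\psi\big(I(X;Y)-R_c-R_1\big),\tag{5}$$
*where $\psi(\delta)=c/\log\log(4+1/\delta)$ and $\psi(0)=0$.*

**Proof:** See Appendix A.

The three examples below are analyzed in Appendix B. The first shows that (5) does not follow from (2).

**Example 1** ([1, Example 2]). Let $S=(S_0,S_1)$ be i.i.d. Bernoulli$(p)$ with $0<p<1/2$. The inputs are binary, and
$$Y=(X_1\oplus S_{X_1\oplus X_2},\,X_2).$$
Then $R_1^*=1-h(p)$, whereas $\mathcal R^{\rm out}$ allows $R_1=p^2+(1-p)^2$ at sum capacity. For $h(p)=1/2$, the choice in [1], these values are $0.5$ and about $0.804$, and Theorem 2 of [1] allows $1$. The ratio of the first two values is unbounded as $p\to1/2$.

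The second example shows that the hypothesis of Theorem 1 cannot be dropped.

**Example 2.** Let $S=(S_0,\sigma_1,\sigma_2,\sigma_3)$ be uniform on $\mathbb Z_3\times\{0,1\}^3$. Let $X_1=(A,D,B)\in[3]\times\mathbb Z_3\times\{0,1\}$ and $X_2\in\mathbb Z_3$. With addition modulo 3, let
$$Y=(A,\ D+S_0+\sigma_A,\ X_2+B).$$
Then $R_1^*=C_\Sigma=2\log3$, although $\Phi(P_X)\le1+\log3$ for every $P_X$.

### B. Inner Bound on the Capacity Region

Let $\mathcal R^{\rm coop}$ be the set of pairs with
$$R_1\le I(X_1;Y|U,V,X_2),\qquad R_c+R_1\le I(X;Y)-I(V;S|U,X,Y)\tag{6}$$
for some law $QP_{U,X}P_{V|U,X_2,S}W$ on finite alphabets. Let $\mathcal R^{\rm vis}$ be the set of pairs with
$$R_1\le\Phi(P_X),\qquad R_c+R_1\le I(X;Y)$$
for some $P_X$.

**Proposition 1.** *For every channel, $\mathcal R^{\rm in}\cup\mathcal R^{\rm vis}\subseteq\mathcal R^{\rm coop}\subseteq\mathcal C$.*

**Proof:** A constant $U$ gives $\mathcal R^{\rm in}$, and the choice $U=\Pi$, $V=\Pi(S)$ gives $\mathcal R^{\rm vis}$.

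For achievability, give Encoder 2 an extra input $U$ that the channel ignores. This leaves $\mathcal C$ unchanged, and the right sides of (6) become $I_1$ and $I_\Sigma$ of the new channel. So [1, Theorem 3] applies if $I_1\le I_\Sigma$.

Otherwise, erase $V$ independently with probability $e$. Both quantities are affine in $e$, $I_\Sigma$ is nondecreasing, and $I_1\le I_\Sigma$ at $e=1$. At the value of $e$ where they agree, (2) contains the original region (6). ∎

The scheme is thus that of [1], but the extra variable can matter greatly.

**Example 3.** Fix $q\ge2$. Let $S_0,S_1$ be independent and uniform on $\{0,\dots,q-1\}$. Let $X_1=(A,D)\in\{0,1\}\times\mathbb Z_{q+1}$ and $X_2\in[q]$, and let
$$Y=\big(A,\ D+S_A \bmod (q+1),\ X_2\big).$$
This channel is separating, and $R_1^*=\log(q+1)$. At sum capacity, $\mathcal R^{\rm in}$ reaches only $R_1=1+\log(1+1/q)$.

### C. On the Utility of an Individual Description

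**Proposition 2.** *Consider Example 3 with $q=2$, and write $\delta=C_\Sigma-R_c-R_1$.*

1. *Every pair in $\mathcal R^{\rm coop}$ satisfies $R_1\le\log3+2\sqrt\delta+\delta$.*
2. *For every integer $\ell\ge1$, the pair with $\delta=h(2^{-\ell-1})/\ell$ and $R_1=\log3+1/\ell-\delta$ is achievable.*

**Proof:** See Appendix C.

For $\ell=10$ the gain over $\log3$ exceeds $0.099$, while $\mathcal R^{\rm coop}$ allows less than $0.051$. As $\ell\to\infty$, the gain is asymptotic to $1/\log(1/\delta)$. Since $\Phi\le\log3$ on this channel, no power of $\delta$ can replace $\psi$ in Theorem 1.

### D. Capacity Results

The *cut-set boundary* is the set of points of $\mathcal R^{\rm cs}$ at which $R_c$ cannot be increased within $\mathcal R^{\rm cs}$.

**Theorem 2.** *For a separating channel, a point of the cut-set boundary is achievable if and only if it lies in $\mathcal R^{\rm vis}$. Consequently $\mathcal C=\mathcal R^{\rm cs}$ if and only if $\mathcal R^{\rm vis}=\mathcal R^{\rm cs}$, and*
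$$R_1^*=\min\Big\{C_\Sigma,\ \max_{P_X:\,I(X;Y)=C_\Sigma}\Phi(P_X)\Big\}.$$

**Proof:** Sufficiency is Proposition 1. For necessity, take the law given by Theorem 1. By (2) and (3), the pair $(I(X;Y)-R_1,\,R_1)$ lies in $\mathcal R^{\rm cs}$. On the cut-set boundary this forces $R_c+R_1=I(X;Y)$, so (5) gives $R_1\le\Phi(P_X)$.

The consequences follow because every point of $\mathcal R^{\rm cs}$ is dominated by a point of the cut-set boundary, and every point of sum $C_\Sigma$ lies on it. ∎

If all transition probabilities are positive, only the trivial partition is visible, and Theorem 2 also follows from (2). The new constraint is needed when the input of Encoder 1 affects which part of the state the output reveals.

We next give a class, not necessarily separating, whose entire capacity region can be found.

**Definition 3.** Let a finite group $\mathbb G$ act on a finite set $\mathcal T$. A channel belongs to $\mathcal D^{\rm grp}$ if $X_1=(A,D)$ with $D\in\mathbb G$, the output is $Y=(Y_a,\,D\cdot T)$, and
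$$P(y_a,t|x,s)=P\big(y_a\,|\,a,x_2,k(x_2,s)\big)\,P(t|x_2,s),$$
where $K=k(X_2,S)$ is also a function of $(A,X_2,Y_a)$.

**Theorem 3.** *For a channel in $\mathcal D^{\rm grp}$, $\mathcal C$ is the set of pairs with*
$$R_1\le I(X_1;Y|V,K,X_2),\qquad R_c+R_1\le I(X;Y)-I(V;S|X_2,K,T)\tag{7}$$
*for some $P_{A,X_2}$ and $P_{V|X_2,S}$, where $D$ is uniform and independent of $(A,X_2)$.*

**Proof:** See Appendix D.

Taking $\mathbb G$ and $\mathcal T$ trivial and $K=S$ recovers [1, Theorem 4]. The class also contains every channel $Y=HX_1+g(X_2,S,Z)$ over a finite field, with $X_1$ ranging over a vector space, a fixed matrix $H$, an arbitrary function $g$, and independent noise $Z$.

Our last result places no condition on the channel. In the *list link* $\mathsf L_m$, Encoder 2 inputs a list of $m$ elements of $[m^2]$, Encoder 1 inputs a position, and the output is the entry in that position. This stateless MAC has capacity region $R_1\le\log m$, $R_c+R_1\le2\log m$.

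Let $\mathcal O_m$ be the set of nonnegative pairs with
$$R_1\le I_1+\log m,\qquad R_c+R_1\le I_\Sigma+2\log m$$
for some law $QP_XP_{V|X,S}W$.

**Theorem 4.** *For every channel $W$, the parallel channel $W\times\mathsf L_m$ satisfies*
$$\mathcal C(W\times\mathsf L_m)\subseteq\mathcal R^{\rm out}(W\times\mathsf L_m)\subseteq\mathcal O_m.$$
*The Hausdorff distance between the first and last sets tends to zero as $m\to\infty$.*

**Proof:** See Appendix E.

**Remark 2.** Fix $\lambda\ge0$. Let $\beta(\cdot)$ be any upper bound on $R_c+(1+\lambda)R_1$ that holds for all channels and satisfies
$$\beta(W\times\mathsf L_m)\le\beta(W)+(2+\lambda)\log m.$$
Theorem 4 gives $\beta(W)\ge\max(I_\Sigma+\lambda I_1)$. So no bound that is subadditive in this sense improves on $\mathcal R^{\rm out}$. Theorem 1 avoids this obstacle because list links with $m\ge2$ are not separating.

## IV. Concluding Remarks

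Neither bound of [1] is the capacity region in general. On separating channels, cooperative descriptions attain every achievable point of the cut-set boundary, yet an individual description can do better arbitrarily close to it.

We have not found the capacity region of a general channel. The best modulus in Theorem 1 also remains open. It lies between the orders $1/\log(1/\delta)$ and $1/\log\log(1/\delta)$.

## Appendix

### A. Proof of Theorem 1

Fix a code of length $n$, and let $P_X$ be its time-averaged input law. Constants in $O(\cdot)$ depend only on $(Q,W)$. The symbols $\overline{\mathbb E}$ and $\overline{\mathbb P}$ include an average over $i\in[n]$.

Put $F_i=(M,S^{i-1},Y^{i-1})$. We use two facts repeatedly.

- $F_i$ determines $X_i$ and is independent of $S_i^n$.
- Given $(F_i,S^n)$, the output $Y_i$ has law $W(\cdot|X_i,S_i)$.

In particular $H(Y_i|F_i)=H(Y_i|X_i)$, so
$$\delta:=\frac1nH(Y^n|M)-H(Y|X)=\frac1n\sum_iI(S^{i-1};Y_i|M,Y^{i-1})\ge0.\tag{8}$$
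By Fano's inequality,
$$\delta\le I(X;Y)-R_c-R_1+\epsilon_n,\tag{9}$$
where $\epsilon_n\to0$ along any reliable sequence of codes.

A *genie* is a function $J$ of $(M_c,S^n)$ that determines $M_c$. Its *cost* is
$$\eta(J)=\frac1nH(J,Y^n|M)-H(Y|X)=\delta+\frac1nH(J|M,Y^n).$$

**Lemma 1.** *There is $\eta_0>0$, depending only on the channel, with the following property. If $0<\eta\le\eta_0$ and $\eta(J)\le\eta$, then some genie $J'$ determines $J$, has cost at most $\eta^{1/8}$, and satisfies*
$$\frac1nI(M_1;Y^n|J)\le\Phi(P_X)+\frac1nH(J'|J)+\eta^{1/8}.$$

**Proof:** We construct partitions that record which feature of $S_i$ influences $J$. We then show that revealing them costs little.

*Step 1: estimating the inputs.* Let $\hat X_i$ be an input $x$ for which $\bar W(\cdot|x)$ is closest in $\ell_1$ to the law of $Y_i$ given $(M,Y^{i-1})$. By (8) and Pinsker's inequality, the mean squared distance from that law to $\bar W(\cdot|X_i)$ is $O(\delta)$. The channel is separating and $\delta\le\eta$, so
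$$\overline{\mathbb P}(\hat X_i\ne X_i)=O(\eta).\tag{10}$$

*Step 2: estimating the posterior of the state.* Define
$$L_i(s)=\frac{\Pr(S_i=s|J,S^{i-1})}{Q(s)},\qquad r_i(y)=\Pr(Y_i=y|J,M,Y^{i-1}).$$
The law of $S_i$ given $(J,F_i)$ is also $QL_i$. Moreover,
$$H(J|M)=\sum_iI(J;S_i|F_i)=\sum_i\big[H(Y_i|X_i)-H(Y_i|J,F_i)+I(J;S_i|F_i,Y_i)\big].$$
Adding $H(Y^n|J,M)$ gives
$$\sum_i\big[I(S^{i-1};Y_i|J,M,Y^{i-1})+I(J;S_i|F_i,Y_i)\big]=n\,\eta(J).$$
By the chain rule, the $i$th summand is the expected divergence between the two laws
$$L_i(s)\,Q(s)W(y|X_i,s)\qquad\text{and}\qquad r_i(y)\,\frac{Q(s)W(y|X_i,s)}{\bar W(y|X_i)}$$
on $\mathcal S\times\mathcal Y$. When $\bar W(y|X_i)=0$, the fraction is read as $Q(s)$. Let
$$e_i=\max_{(s,y):\,W(y|X_i,s)>0}\Big|L_i(s)-\frac{r_i(y)}{\bar W(y|X_i)}\Big|.$$
Pinsker's inequality yields
$$\overline{\mathbb E}\,e_i=O(\sqrt\eta).\tag{11}$$

For each $(x,s)$ fix an output $y(x,s)$ with $W(y(x,s)|x,s)>0$. Put $\hat L_i(s)=r_i(y)/\bar W(y|\hat X_i)$ at $y=y(\hat X_i,s)$. This is a function of $(J,M,Y^n)$. Both $L_i$ and $\hat L_i$ are $O(1)$, so (10) and (11) give
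$$\overline{\mathbb E}\,|L_i(s)-\hat L_i(s)|=O(\sqrt\eta).\tag{12}$$

*Step 3: estimating the influence of the state.* Fix $s\ne s'$, and let
$$Z_i=|L_i(s)-L_i(s')|,\qquad \hat Z_i=|\hat L_i(s)-\hat L_i(s')|,\qquad d_i(s,s')=\mathbb E[Z_i|F_i].$$
Since $Z_i$ is a function of $(M_c,S^n)$, the number $d_i=d_i(s,s')$ is a function of $(M_c,S^{i-1})$ alone.

For a threshold $\tau$, put
$$B_i=\mathbf 1\{d_i>\tau\},\qquad E_i=(M,Y^{i-1},B^{i-1}),\qquad p_i=\Pr(B_i=1|E_i).$$
Both $B_i$ and $E_i$ are functions of $F_i$. Hence
$$\begin{aligned}
H(J,Y^n|M)&\ge I(J,Y^n;B^n,Y^n|M)\\
&=\sum_i\big[I(J,Y^n;B_i|E_i)+H(Y_i|E_i,B_i)\big]\\
&\ge\sum_i\big[I(\hat Z_i;B_i|E_i)+H(Y_i|X_i)\big].
\end{aligned}$$
So the time average of $I(\hat Z_i;B_i|E_i)$ is at most $\eta$. By Pinsker's inequality,
$$\overline{\mathbb E}\big[(B_i-p_i)\hat Z_i\big]=O(\sqrt\eta).$$
By (12) we may replace $\hat Z_i$ with $Z_i$. By conditioning on $F_i$, we may then replace $Z_i$ with $d_i$. Now $B_i-p_i$ has mean zero, and $(B_i-p_i)(d_i-\tau)\ge0$. Therefore, uniformly in $\tau$,
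$$\overline{\mathbb E}\big[\,|B_i-p_i|\,|d_i-\tau|\,\big]=O(\sqrt\eta).\tag{13}$$

Set $\theta=\eta^{1/6}$. Averaging over $\tau\in[\theta,2\theta]$, we find one $\tau$ in this interval with
$$\sum_{s\ne s'}\overline{\mathbb P}\big(|d_i(s,s')-\tau|<\theta^2\big)=O(\theta).$$
For this $\tau$, (13) gives $\overline{\mathbb E}|B_i-p_i|=O(\theta)$ for every pair $s\ne s'$. Since $h(p_i)=h(|B_i-p_i|)$ and $h$ is concave,
$$\frac1nH(B^n|M,Y^n)\le\overline{\mathbb E}\,h(p_i)=O\big(\theta\log(1/\theta)\big).\tag{14}$$

*Step 4: the new genie.* Join $s$ and $s'$ whenever $d_i(s,s')\le\tau$, and let $\Pi_i$ be the partition into connected components. It is a function of $(M_c,S^{i-1})$. Define
$$G_i=\big(X_{2,i},\Pi_i,\Pi_i(S_i)\big),\qquad J'=(J,G^n).$$
Then $J'$ is a genie.

If $s$ and $s'$ have a common possible output at $X_i$, then $Z_i\le2e_i$, and so $d_i(s,s')\le2\,\mathbb E[e_i|F_i]$. By (11) and Markov's inequality,
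$$\overline{\mathbb P}(\Pi_i\text{ is not visible at }X_i)=O(\sqrt\eta/\tau)=O(\theta^2).\tag{15}$$

The sequences $B^n$ for all pairs $s\ne s'$ determine $\Pi^n$. When $\hat X_i=X_i$ and $\Pi_i$ is visible at $X_i$, the triple $(\hat X_i,Y_i,\Pi_i)$ determines $G_i$. So (10), (14), (15) and Fano's inequality give
$$\eta(J')\le\eta+O\big(\theta\log(1/\theta)\big).\tag{16}$$

*Step 5: the private rate.* We have
$$H(Y^n|J)\le H(J'|J)+\sum_iH(Y_i|G_i),$$
and
$$H(Y^n|J,M)\ge\sum_iH(Y_i|J,F_i,G_i)\ge\sum_i\big[H(Y_i|X_i,G_i)-I(J;S_i|F_i,G_i)\big].$$
The last step uses $H(Y_i|F_i,G_i)=H(Y_i|X_i,G_i)$ and data processing.

Let $\bar L_i(s)$ be the $Q$-average of $L_i$ over the cell $\Pi_i(s)$. Then $Q(s)L_i(s)\le\bar L_i(s)$. Using $\ln u\le u-1$,
$$I(J;S_i|F_i,G_i)=\mathbb E\sum_sQ(s)L_i(s)\log\frac{L_i(s)}{\bar L_i(s)}\le\frac1{\ln2}\sum_s\mathbb E\,|L_i(s)-\bar L_i(s)|.$$
Two states of one cell are linked by fewer than $|\mathcal S|$ edges, each with $d_i\le\tau$. Conditioning on $F_i$ therefore shows that the right side is $O(\theta)$.

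Evaluate $(X,\Pi,S,Y)$ at a uniformly random time. The pair $(X,\Pi)$ is independent of $S$, and the preceding bounds give
$$\frac1nI(M_1;Y^n|J)\le\frac1nH(J'|J)+I\big(X_1;Y|X_2,\Pi,\Pi(S)\big)+O(\theta).$$
Replace $\Pi$ by the trivial partition whenever it is not visible at $X$. By (15), this changes the joint law by $O(\theta^2)$ in total variation, and hence the mutual information by $O(\theta)$. The new law is admissible in (4).

Finally, $\eta+O(\theta\log(1/\theta))\le\eta^{1/8}$ once $\eta$ is small. With (16), this proves the lemma. ∎

*Iteration.* Let $\eta\ge\delta$ be positive and small, and put $\kappa=\lfloor\frac12\log_8\log(1/\eta)\rfloor$. For $k\le\kappa$,
$$\eta^{8^{-k}}\le2^{-\sqrt{\log(1/\eta)}}\le\eta_0.$$
Start from $J_0=M_c$, whose cost is $\delta$, and apply Lemma 1 repeatedly to obtain $J_1,\dots,J_\kappa$. Each genie determines the previous one, so
$$\sum_{k<\kappa}H(J_{k+1}|J_k)=H(J_\kappa|M_c)\le n\log|\mathcal S|.$$
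Choose $k$ with the smallest summand. Since $J_k$ is independent of $M_1$, Fano's inequality and Lemma 1 give
$$R_1-\epsilon_n\le\frac1nI(M_1;Y^n|J_k)\le\Phi(P_X)+\frac{\log|\mathcal S|}{\kappa}+2^{-\sqrt{\log(1/\eta)}}.$$
Letting $\eta\downarrow\delta$, we get
$$R_1\le\Phi(P_X)+\psi(\delta)+\epsilon_n\tag{17}$$
whenever $\delta$ is below a constant that depends only on the channel. For larger $\delta$, (17) holds after enlarging $c$, because $R_1\le\log|\mathcal Y|+\epsilon_n$.

Now take codes approaching a given point of $\mathcal C$. Pass to a subsequence along which the laws in (2), with bounded $|\mathcal V|$, converge. The function $\Phi$ is upper semicontinuous, because the admissible joint laws in (4) form a compact set. The function $\psi$ is continuous and increasing. Hence (9) and (17) yield (5) for the limiting law, which also satisfies (2). ∎

### B. Analysis of Examples 1–3

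*Example 1.* The four averaged output laws are distinct, and $C_\Sigma=2-h(p)$. The only nontrivial partition visible at $x$ is the partition by $S_{x_1\oplus x_2}$. A nontrivial $\Pi$ and $X_2$ thus determine $X_1$, and contribute zero to (4). The trivial partition contributes at most $1-h(p)$. So $R_1^*\le1-h(p)$ by Theorem 1. Uniform inputs attain this value without using the states.

With uniform inputs and $V=S_{X_1\oplus X_2}$, we have $I_\Sigma=C_\Sigma$ and
$$I_1=H(X_1|V,X_2,S)-H(X_1|V,X_2,Y)=\Pr(S_0=S_1)\le I_\Sigma.$$
When $S_0\ne S_1$, the output does not depend on $X_1$. By (3), every point of $\mathcal R^{\rm out}$ therefore has $R_1\le\Pr(S_0=S_1)<1$. The same $V$ gives $I(X_1;Y|V,X_2)=1$, which proves the claim in Remark 1.

*Example 2.* The second output is uniform whatever the input, so $C_\Sigma=2\log3$. Let $X_{2,i+1}=S_{0,i}$ and $B_{i+1}=\sigma_{A_i,i}$. The third output at time $i+1$ is then the noise added to $D_i$. So the pair $(0,2\log3)$ is achievable.

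Suppose that a partition is visible at two inputs with different values $a,a'$ of $A$. Its cell is then $f(s_0+\sigma_a)=g(s_0+\sigma_{a'})$ for some functions $f,g$. Hence $f(s_0)=g(s_0)=f(s_0+1)$, and the partition is trivial. Under the conditioning in (4), either $A$ is fixed or the second output is independent noise. In both cases the mutual information is at most $1+\log3$.

*Example 3.* The matrix $\bar W$ is invertible. So the channel is separating, and only the uniform input attains $C_\Sigma=1+\log(q+1)$.

A nontrivial visible partition determines $A$, and contributes at most $\log(q+1)$ to (4). The trivial partition contributes at most $1+\log(1+1/q)\le\log(q+1)$. For uniform inputs, the partition by $S_A$ attains $\log(q+1)$. Theorem 1 and Proposition 1 now give $R_1^*$.

A point of $\mathcal R^{\rm in}$ at sum capacity needs uniform inputs and $I(V;S|X,Y)=0$. For each $x_2$, the probability $P(v|x_2,s)$ is then a function of $s_0$ alone and also of $s_1$ alone. It is therefore constant in $s$, and $I_1=I(X_1;Y|X_2)=1+\log(1+1/q)$. ∎

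### C. Proof of Proposition 2

*Part 1.* Put $\tilde V=(U,V,X_2)$. Given $\tilde V$, the variables $X_1$ and $S$ are independent. For a value $v$ of $\tilde V$, let
$$t=\Pr(A=1|v),\qquad \alpha_j=1-H(S_j|v),\qquad \gamma=(1-t)\alpha_1+t\alpha_0.$$
By (6),
$$\delta\ge I(V;S|U,X,Y)\ge1-H(S_{1-A}|\tilde V,A)=\mathbb E\gamma.$$
Suppose that $t\le1/2$, the other case being symmetric. Then
$$\begin{aligned}
I(X_1;Y|v)-\log3&\le h(t)-1+(1-t)\alpha_0+t\alpha_1\\
&\le\alpha_0h(t)+\gamma\\
&\le2\sqrt\gamma+\gamma.
\end{aligned}$$
The second line uses $(1-\alpha_0)(1-h(t))\ge0$. The third uses $h(t)\le2\sqrt t$. Averaging over $v$ and applying Jensen's inequality proves the claim.

*Part 2.* Divide time into windows of length $\ell$, and let $S_{a,j}$ be component $a$ of the $j$th state in a window. Encoder 1 uses $A_1,D_1,\dots,D_\ell$ as data symbols and sets
$$A_{j+1}=S_{A_j,j},\qquad j=1,\dots,\ell.$$
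Thus each selector describes the state component that was just used. The receiver sees $A_j$ and $D_j+A_{j+1}$ for $j\le\ell$. It needs only the unsent bit $A_{\ell+1}$ to recover all the data.

Encoder 2 runs the same recursion from $\hat A_1=0$, and sends $\hat A_{\ell+1}$ in the next window. Its other $\ell-1$ bits per window carry the common message, so $R_c=1-1/\ell$.

While the two recursions differ, they merge with probability $1/2$ at each step. Once merged, they stay together. For uniform data, therefore,
$$\Pr(\hat A_{\ell+1}\ne A_{\ell+1})=2^{-\ell-1}.$$
The windows form a memoryless channel for the data of Encoder 1. Its capacity is at least $1+\ell\log3-h(2^{-\ell-1})$ bits per window. This gives the stated pair. ∎

### D. Proof of Theorem 3

Achievability follows from Proposition 1 with constant $U$ and description $(V,K)$.

For the converse, take any law in (2), and call its auxiliary variable $V_0$. Let $[T]$ be the orbit of $T$. Put $O=(Y_a,[T])$, which is a function of $Y$, and $\omega=\mathbb E\log|[T]|$.

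Given $X$, the output $Y_a$ determines $K$. Given $(X,K)$, it is independent of $(S,T,V_0)$. Applying (3) to the output $O$, we obtain
$$\begin{aligned}
I_1&\le I(X_1;O|X_2,S)+I(X_1;Y|O,V_0,X_2)\\
&\le I(A;Y_a|X_2,K)+\omega-H\big(T\,\big|\,[T],K,V_0,X\big).
\end{aligned}\tag{18}$$
The same independence gives
$$I(V_0;S|X,Y)=H(S|X_2,K,T)-H(S|V_0,X,K,T).\tag{19}$$

Define a new law as follows. Keep $P_{A,X_2}$, and make $D$ uniform and independent. Draw $V$ from $(X_2,S)$ according to the old conditional law of the pair $(V_0,X_1)$. The new $(V,X_2,S,T)$ then has the law of the old $((V_0,X_1),X_2,S,T)$. So (19) equals the new $I(V;S|X_2,K,T)$.

Under the new law, $(A,Y_a)$ and $(D,D\cdot T)$ are independent given $(V,K,X_2)$, and $D\cdot T$ is uniform on its orbit. So the right side of (18) equals the new $I(X_1;Y|V,K,X_2)$.

Finally, $H(Y|X)$, $H(O)$ and $\omega$ are unchanged, and the inequality $H(Y)\le H(O)+\omega$ becomes an equality. Hence $I(X;Y)$ does not decrease, and (7) holds. ∎

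### E. Proof of Theorem 4

*Converse part.* Mark the variables of the link with primes. Given a law for the parallel channel, let $I_1^\times,I_\Sigma^\times$ be its quantities (1), and put $\tilde V=(V,X_2',Y')$.

The output $Y'$ is a function of $X'$, and $H(Y'|X_2')\le\log m$. Hence
$$I_1^\times\le\log m+I(X_1,X_1';Y|\tilde V,X_2)-I(X_1,X_1';S|\tilde V,X_2).$$
We may delete $X_1'$ on the right, since $I(X_1';Y|\tilde V,X)\le I(X_1';S|\tilde V,X)$. Also,
$$I(X,X';Y,Y')\le I(X;Y)+2\log m,$$
$$I(V;S|X,X',Y,Y')=H(S|X,Y)-H(S|V,X,X',Y)\ge I(\tilde V;S|X,Y).$$
Thus $I_1^\times\le I_1+\log m$ and $I_\Sigma^\times\le I_\Sigma+2\log m$, where the right sides are evaluated with $\tilde V$.

*Direct part.* Fix a law for $W$, and put $\rho_1=I(V;X_1|X_2,S)$ and $\rho=I(V;X,S|Y)$. The chain rule gives
$$I_1=I(X_1;Y,V|X_2)-\rho_1,\qquad I_\Sigma=I(X;Y,V)-\rho.\tag{20}$$

Apply the Wyner–Ziv random code [13, Ch. 11] to the i.i.d. source $(X^k,S^k)$ with side information $Y^k$. It has $2^{kI(V;X,S)+o(k)}$ codewords in $N=2^{k\rho+o(k)}$ bins. From the bin index $\iota(X^k,S^k)$ and $Y^k$, the decoder finds a sequence $V^k$ that is jointly typical with $(X^k,S^k,Y^k)$, with probability $1-o(1)$.

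The expected number of codewords jointly typical with $(X_2^k,S^k)$ is at most $2^{k\rho_1+o(k)}$. By Markov's inequality, there is a list $\Lambda(X_2^k,S^k)$ of at most $N_1=2^{k\rho_1+o(k)}$ indices that contains $\iota$ with probability $1-o(1)$.

Fix a code with both properties, and redefine $\iota$ on the exceptional event so that it always lies in $\Lambda$. Counting conditionally typical sequences gives
$$\begin{aligned}
I(X_1^k;Y^k,\iota\,|X_2^k)&\ge kI(X_1;Y,V|X_2)-o(k),\\
I(X^k;Y^k,\iota)&\ge kI(X;Y,V)-o(k).
\end{aligned}\tag{21}$$

Transmit in blocks of length $k$. One use of the link in the next block delivers $\iota$, as follows. Identify link outputs with triples
$$(\text{private symbol},\ \text{index},\ \text{common symbol})\in\big[\lfloor m/N_1\rfloor\big]\times[N]\times\big[\lfloor mN_1/N\rfloor\big].$$
There are at most $m^2$ triples. Encoder 2 lists those whose common symbol is the intended one and whose index lies in $\Lambda$. There are at most $m$ of these. Encoder 1 knows the list and selects the intended triple. Each of the other $k-1$ uses carries $\log m$ private and $\log m$ common bits.

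For fixed $k$ and $m\to\infty$, the private and total data rates of the link are, up to vanishing terms,
$$\log m-\tfrac1k\log N_1\qquad\text{and}\qquad 2\log m-\tfrac1k\log N.$$

Meanwhile, $X^k\mapsto(Y^k,\iota)$ is a memoryless MAC across blocks. Superposition coding [14] achieves on it the private and total rates on the left of (21). Add these to the rates of the link and use (20). For any $\epsilon>0$, taking first $k$ and then $m$ large, we get a private rate of at least $I_1+\log m-\epsilon$ and a total rate of at least $I_\Sigma+2\log m-\epsilon$.

Private rate can always be reassigned to the common message, so every pair within these two limits is achievable. The pairs $(I_1,I_\Sigma)$ form a bounded set. A finite $\epsilon$-net therefore makes the choice of $m$ uniform over all laws. ∎
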